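# MINIMAX DECONVOLUTION IN FINITE AND INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

The law of a random vector $X$ is to be estimated in Wasserstein distance from $n$ independent copies of $X+\varepsilon$, given only a bound $\Sigma$ on the second moments of $X$. The dimension may be infinite. For normal errors with an arbitrary covariance $\Gamma$, and for two families of normal scale mixtures, we give one formula for the minimax risk. It holds for all sample sizes, with absolute constants. The formula shows that the effect of dimension is measured by $\operatorname{tr}\Gamma^{1/2}$, and it gives a necessary and sufficient condition for the one-dimensional rate to survive in infinite dimension. Brownian noise just fails this condition: for smooth random curves the squared risk is of exact order $(\log\log n)^2/\log n$.

*AMS subject classifications.* Primary 62G05; secondary 62C20, 62R10.

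*Key words and phrases.* Deconvolution, functional data, optimal convergence rate, Wasserstein distance, trace norm, secret sharing.

## 1 Introduction

Consider the model $Y=X+\varepsilon$, in which $X$ and $\varepsilon$ are independent and have $p$ coordinates. The law of $\varepsilon$ is known, and the law $\mu$ of $X$ is to be estimated from a sample $Y_1,\dots,Y_n$. We allow $p=\infty$. Then $X$ is a random curve written in an orthonormal basis, and $\varepsilon$ may be white noise, or a Brownian motion added to protect privacy.

For $p=1$, optimal rates go back to Carroll and Hall (1988) and Fan (1991). Tang (1994) asked how they change with $p$. Tang sorted errors into Classes A, B and C, whose characteristic functions decay like $\exp(-u^\beta)$, like $\exp(-(\log u)^\beta)$ and like a power of $u$, and found that in Class A the rate is the same for every $p$. Dedecker and Michel (2013) proved the analogous fact for Wasserstein loss, building on Caillerie, Chazal, Dedecker and Michel (2011). For further multivariate results see Comte and Lacour (2013), Rousseau and Scricciolo (2024) and Scricciolo (2026). In these works $p$ is fixed and finite, and the constants depend on it. For $p=\infty$, Lei (2020) obtained Wasserstein rates without noise. Delaigle and Meister (2021) showed that $\mu$ is identified under Brownian noise, but their rates concern the density of $Y$. We know of no earlier minimax rate for $\mu$ itself from noisy infinite-dimensional data.

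This paper answers Tang's question without holding the dimension fixed. There is no Lebesgue density when $p=\infty$, so we use the squared $L^1$-Wasserstein distance as loss. Let $R_n$ be the minimax risk over all laws with $EXX'\preceq\Sigma$. We find an explicit nonincreasing function $\Delta$, determined by $\Sigma$ and the error law, such that
$$c\,\Delta(C\log n)\le R_n\le C\,\Delta(c\log n),\qquad n\ge2,\quad 1\le p\le\infty, \tag{1}$$
with absolute constants $c$ and $C$. For normal errors with covariance $\Gamma\succeq\Sigma$ this becomes
$$R_n\asymp\inf_T\Big\{\operatorname{tr}(I-T)\Sigma(I-T)'+\frac{[\operatorname{tr}(T\Gamma T')^{1/2}]^2}{\log n}\Big\}, \tag{2}$$
where $T$ runs over linear filters. The matrices $\Sigma$ and $\Gamma$ need not commute. The right side resembles the error of the Wiener filter, with a trace norm in place of the Hilbert–Schmidt norm. In particular, standard deviations of the noise add across coordinates, where one might have expected variances to add.

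Section 2 defines $\Delta$ and the two families of errors, each of which has members in all three of Tang's classes. Section 3 proves the upper bound (Theorems 1 and 2). Section 4 proves the lower bound (Theorems 3 and 4). Its main step is a pair of hypotheses that can be told apart only by overcoming the noise in many coordinates at once, even when these have very different scales. We build the pair from a secret sharing scheme. Section 5 states (1) as Theorem 5 and determines when the rate is free of the dimension.

## 2 Definitions and examples

Let $H$ be the space of square summable vectors in $R^p$, and let $H_0$ consist of the vectors with finitely many nonzero coordinates. The signal $X$ takes values in $H$. The error takes values in $R^p$ and need not belong to $H$. Its characteristic function is $\phi_\varepsilon(t)=E\exp(it'\varepsilon)$, $t\in H_0$. A prime denotes the transpose, $\preceq$ is the order of quadratic forms, and $c,C,C_0,C_1,C_2$ are positive absolute constants.

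Fix a nonnegative definite operator $\Sigma\ne0$ on $H$ with finite trace and positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\mathcal P$ be the set of laws on $H$ with $E(t'X)^2\le t'\Sigma t$ for all $t$. Let $W(\mu,\nu)$ be the infimum of $E\|X-X^*\|$ over couplings of $\mu$ and $\nu$. Equivalently, it is the supremum of $\int f\,d(\mu-\nu)$ over 1-Lipschitz functions $f$. For $n\ge2$ put
$$R_n=\inf_{\hat\mu}\sup_{\mu\in\mathcal P}E\,W^2(\hat\mu,\mu).$$

A *filter* is a $p\times p$ matrix $T$ with finitely many nonzero columns, each in $H$. Thus $TY$ is well defined, and $T't\in H_0$ for $t\in H$. For a nonnegative definite $p\times p$ matrix $\Gamma$, which may be singular or unbounded, write
$$b(T)=\operatorname{tr}(I-T)\Sigma(I-T)',\qquad \|T\|_\Gamma=\operatorname{tr}(T\Gamma T')^{1/2},$$
$$S(h)=\inf_T\{b(T)+h^2\|T\|_\Gamma^2\}.$$
Coordinate projections show that $S(0)=0$. Clearly $S(h)\le S(ah)\le a^2S(h)$ for $a\ge1$.

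**Definition 1** *The error is elliptical if $\varepsilon=V^{1/2}Z$, where $Z$ is centered normal with covariance $\Gamma$ and $V\ge0$ is an independent scalar. In this case we put $\psi(u)=-\log E\exp(-Vu^2/2)$ and, for $L>0$,*
$$h(L)=\inf\{h>0:\psi(1/h)\le L\},\qquad N(L)=S(h(L)).$$

**Definition 2** *The error is of product type if $\Sigma$ is diagonal and $\varepsilon_j=V_j^{1/2}Z_j$, where the $V_j\ge0$ and the standard normal $Z_j$ are all independent. In this case we put $\psi_j(u)=-\log E\exp(-V_ju^2/2)$ and*
$$N(L)=\inf\Big\{\sum_{j\notin A}\Sigma_{jj}+\sum_{j\in A}h_j^2:\ A\text{ finite},\ h_j>0,\ \sum_{j\in A}\psi_j(1/h_j)\le L\Big\}.$$

**Definition 3** *For $L>0$, let $\theta(L)$ solve $\sum_j\log_+(\lambda_j/\theta)=L$, and put*
$$Q(L)=\sum_j\min(\lambda_j,\theta(L)),\qquad \Delta(L)=Q(L)+N(L).$$

REMARK. The functions $\psi$ and $\psi_j$ are continuous and nondecreasing on $[0,\infty)$, and $N$ is nonincreasing. Apart from a factor 2 in its argument, $Q$ is the distortion-rate function of a normal vector with covariance $\Sigma$ [see Cover and Thomas (2006)]. It accounts for the risk without noise, and $N$ accounts for the noise.

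EXAMPLE 1. (Class A) The choice $V=1$ gives normal errors, with $h(L)=(2L)^{-1/2}$. A positive stable $V$ gives $\psi(u)=u^\beta$, $0<\beta<2$. An inverse gamma $V$ gives the multivariate $t$ and Cauchy laws, with $\psi(u)\asymp u$ as $u\to\infty$.

EXAMPLE 2. (Class B) Let $P(V\le v)=\exp(-|\log v|^\beta)$ for $v\le1$, where $\beta>1$. Then $e^{-\psi(u)}$ lies between $e^{-1/2}P(V\le u^{-2})$ and $P(V\le u^{-1})+e^{-u/2}$. Hence $\psi(u)\asymp(\log u)^\beta$.

EXAMPLE 3. (Class C) A gamma $V$ gives $\psi(u)=a\log(1+u^2)$. This includes the Laplace law.

By a theorem of Schoenberg (1938), every spherically symmetric infinite sequence is elliptical in the sense of Definition 1.

**Lemma 1** *(a) $Q(L)$ is the minimum of $\sum w_j$ subject to $0<w_j\le\lambda_j$ and $\sum\log(\lambda_j/w_j)\le L$. If $d$ is the number of eigenvalues exceeding $e\theta(L)$, then*
$$d\le L,\qquad \sum_{j>L}\lambda_j\le\sum_{j>d}\lambda_j\le eQ(L),\qquad \operatorname{tr}\Sigma\le e^LQ(L).$$

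*(b) If $\Sigma$ is diagonal and $\Gamma=\operatorname{diag}(\sigma_j^2)$, $\sigma_j\ge0$, then*
$$S(h)\le\inf_{A\text{ finite}}\Big\{\sum_{j\notin A}\Sigma_{jj}+h^2\Big(\sum_{j\in A}\sigma_j\Big)^2\Big\}\le4S(h).$$

*(c) If $\Gamma\succeq\Sigma$, then $Q(L)\le4S(L^{-1/2})$.*

PROOF. (a) The function $w+\theta\log(\lambda_j/w)$ is minimized on $(0,\lambda_j]$ at $\min(\lambda_j,\theta)$. Summing over $j$ gives the first claim. The inequalities follow directly from $\sum\log_+(\lambda_j/\theta)=L$.

(b) Coordinate projections give the first inequality. For any filter, $b(T)\ge\sum\Sigma_{jj}(1-T_{jj})^2$. Also $\|T\|_\Gamma$ is the trace norm of $T\Gamma^{1/2}$, so it is at least $\sum|T_{jj}|\sigma_j$. Now take $A=\{j:T_{jj}\ge1/2\}$.

(c) We have $\|T\|_\Gamma\ge\|T\|_\Sigma$. The argument of (b), carried out in an eigenbasis of $\Sigma$, gives a finite set $A$ with
$$\sum_{j\notin A}\lambda_j+a^2/L\le4\{b(T)+\|T\|_\Gamma^2/L\},\qquad a=\sum_{j\in A}\lambda_j^{1/2}.$$
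Apply (a) with $w_j=\min(\lambda_j,a\lambda_j^{1/2}/L)$ on $A$ and $w_j=\lambda_j$ elsewhere. The constraint holds because $\log(\lambda_j/w_j)\le L\lambda_j^{1/2}/a$ on $A$. □

## 3 Mixing distribution estimation

We shall use Jackson's kernel
$$K(x)=\frac3{8\pi}\Big(\frac{\sin(x/4)}{x/4}\Big)^4 .$$
It is a symmetric density with variance 12, and its characteristic function $\phi_K$ vanishes outside $[-1,1]$. The estimator filters the data, smooths them with $K$, projects them on the leading eigenvectors of $\Sigma$, and then fits a member of $\mathcal P$ by minimum distance. The first theorem applies to any error law.

**Theorem 1** *Let $T$ be a filter, let $e_1,\dots,e_m$ be an orthonormal basis of its range, and let $h_1,\dots,h_m>0$. Suppose that*
$$|\phi_\varepsilon(T't)|\ge n^{-1/4}\quad\text{whenever } t\in H \text{ and } |t'e_j|\le1/h_j\text{ for all }j. \tag{3}$$
*Then, with $L=(\log n)/600$,*
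$$R_n\le900\Big\{b(T)+\sum_jh_j^2+Q(L)\Big\}.$$

With only second moments, a single truncation in $R^d$ would lose a logarithm. The next lemma avoids this by truncating the first $d,d/2,d/4,\dots$ coordinates at different levels.

**Lemma 2** *Let $U$ and $U^*$ be random vectors in $R^d$ whose $j$th coordinates have second moments at most $\omega_j$, where $\omega_1\ge\dots\ge\omega_d\ge1$. Let $\Lambda\ge\max(d,\sum\log\omega_j)$. Suppose that for each $k\le d$ the first $k$ coordinates have densities $q_k$ and $q_k^*$ with $\sup|q_k-q_k^*|\le e^{-5\Lambda}$. Then the laws of $U$ and $U^*$ are within distance $9d^{1/2}$ in $W$.*

PROOF. The ellipsoid $\{\sum_{j\le k}x_j^2/\omega_j\le ke^{2\Lambda/k}\}$ in $R^k$ has volume at most $(2\pi e)^{k/2}e^{\Lambda}e^{\Lambda/2}\le e^{3\Lambda}$. By Markov's inequality, each density gives its complement mass at most $e^{-2\Lambda/k}$. Hence
$$\int|q_k-q_k^*|\le2e^{-2\Lambda/k}+e^{-2\Lambda}\le3e^{-2\Lambda/k}.$$

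Let $f$ be 1-Lipschitz, let $l=\lfloor k/2\rfloor$, and put
$$f_k(x)=f(x_1,\dots,x_k,0,\dots,0)-f(x_1,\dots,x_l,0,\dots,0).$$
Then $f_k^2\le\sum_{l<j\le k}x_j^2$. For $j>l$ we have $\omega_j\le e^{\Lambda/j}\le e^{2\Lambda/k}$. By the Cauchy–Schwarz inequality,
$$\Big|\int f_k(q_k-q_k^*)\Big|^2\le\int f_k^2(q_k+q_k^*)\int|q_k-q_k^*|\le6k.$$
Now $f-f(0)$ is the sum of the $f_k$ over $k=d,\lfloor d/2\rfloor,\lfloor d/4\rfloor,\dots,1$. Therefore $|Ef(U)-Ef(U^*)|\le(6d)^{1/2}/(1-2^{-1/2})\le9d^{1/2}$. □

PROOF OF THEOREM 1. Write $\delta^2=b(T)+\sum h_j^2+Q(L)$, and let $d\le L$ be as in Lemma 1(a). If $d=0$, the point mass at the origin has risk at most $\operatorname{tr}\Sigma\le e\delta^2$. So let $d\ge1$ and put $\theta=\delta^2/d$. Since $Q(L)\ge d\,\theta(L)$, we have $\theta\ge\theta(L)$.

Let $\Pi$ be the projection on the first $d$ eigenvectors of $\Sigma$, and let $G=12\sum h_j^2e_je_j'$. On the range of $\Pi$ define
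$$\Omega=\theta^{-1}\Pi(T\Sigma T'+G)\Pi+12I.$$
Identify this range with $R^d$ through an orthonormal eigenbasis of $\Omega$, with eigenvalues $\omega_1\ge\dots\ge\omega_d$. Since $T\Sigma T'\preceq2\Sigma+2(I-T)\Sigma(I-T)'$, we have $\Omega\preceq I+2\theta^{-1}\Pi\Sigma\Pi+F$, where $F\succeq0$ and $\operatorname{tr}F\le12\delta^2/\theta+11d=23d$. The inequality $\log\det(A+F)\le\log\det A+\operatorname{tr}F$, valid for $A\succeq I$, gives
$$\sum_j\log\omega_j\le\sum_{j\le d}\log\frac{3\lambda_j}{\theta(L)}+23d\le26L=:\Lambda .$$

For $X\sim\nu\in\mathcal P$ put
$$U_\nu=\theta^{-1/2}\Pi\Big(TX+\sum_jh_j\xi_je_j\Big)+(\xi_1^*,\dots,\xi_d^*)',$$
where the $\xi_j$ and $\xi_j^*$ have density $K$ and are independent of each other and of $X$. Then $EU_\nu U_\nu'\preceq\Omega$. By Lemma 1(a),
$$E\|X-\theta^{1/2}U_\nu\|\le(e^{1/2}+1+12^{1/2}+12^{1/2})\delta\le10\delta. \tag{4}$$
The characteristic function of $U_\nu$ is $\chi_\nu(t)=\phi_\nu(\theta^{-1/2}T't)\,a(t)$, where
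$$a(t)=\prod_{j\le m}\phi_K(\theta^{-1/2}h_jt'e_j)\prod_{k\le d}\phi_K(t_k).$$

Let $\hat\phi_n$ be the empirical characteristic function of the sample. Put
$$\hat\chi(t)=a(t)\,\hat\phi_n(\theta^{-1/2}T't)/\phi_\varepsilon(\theta^{-1/2}T't)$$
where $a(t)\ne0$, and $\hat\chi(t)=0$ elsewhere. This is unbiased for $\chi_\mu(t)$, and by (3) its variance is at most $n^{-1/2}$. Define
$$|||\chi|||=\sum_{k=1}^d(2\pi)^{-k}\int_{[-1,1]^k}|\chi(t_1,\dots,t_k,0,\dots,0)|\,dt.$$
Since $\sum_{k\ge1}\pi^{-k}<1$, we have $E|||\hat\chi-\chi_\mu|||\le n^{-1/4}$.

Choose a sequence $\nu_i\in\mathcal P$ such that the $\chi_{\nu_i}$ are dense in $\{\chi_\nu:\nu\in\mathcal P\}$ for this norm. Let $\hat\mu$ be the first $\nu_i$ for which $|||\chi_{\nu_i}-\hat\chi|||$ is within $n^{-1/4}$ of its infimum. Then $E|||\chi_{\hat\mu}-\chi_\mu|||\le3n^{-1/4}=3e^{-150L}$. Hence $|||\chi_{\hat\mu}-\chi_\mu|||\le e^{-5\Lambda}$ except with probability at most $3e^{-20L}$.

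When this inequality holds, Fourier inversion verifies the hypothesis of Lemma 2 for $U_{\hat\mu}$ and $U_\mu$. With (4) we obtain
$$W(\hat\mu,\mu)\le20\delta+9(\theta d)^{1/2}=29\delta.$$
In all cases $W^2(\hat\mu,\mu)\le4\operatorname{tr}\Sigma\le4e^L\delta^2$. The risk is therefore at most $(841+12)\delta^2$. □

**Theorem 2** *If the error is elliptical or of product type, then $R_n\le900\,\Delta((\log n)/600)$.*

PROOF. Let $L=(\log n)/600$, so that $e^{-L}\ge n^{-1/4}$. In the product case, take any $A$ and $(h_j)$ allowed in Definition 2, and let $T$ project on the coordinates in $A$. Then (3) holds and Theorem 1 applies.

In the elliptical case take any filter $T$. Let $e_1,\dots,e_m$ diagonalize $T\Gamma T'$ on the range of $T$, with eigenvalues $g_j^2$, $g_j\ge0$. Then $\sum g_j=\|T\|_\Gamma$. For $\eta>0$ put
$$h_j^2=h(L)^2\|T\|_\Gamma\,g_j+\eta .$$
For $t$ as in (3), $t'T\Gamma T't\le\sum g_j^2/h_j^2\le h(L)^{-2}$. Thus $\phi_\varepsilon(T't)\ge e^{-L}$. This is also true if $h(L)=0$, since then $\psi\le L$ everywhere. Finally, $\sum h_j^2=h(L)^2\|T\|_\Gamma^2+m\eta$. Apply Theorem 1, let $\eta\to0$, and take the infimum over $T$. □

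## 4 Lower bounds on the optimal convergence rate

We first treat the term that is present even without noise.

**Theorem 3** *For any error law, $R_n\ge c\,Q(C_1\log n)$.*

PROOF. Let $u$ and $u^*$ be independent and uniform on $[0,1]$. The ratio of $-\log E\exp\{-a(u-u^*)^2\}$ to $\log(1+a)$ is positive and continuous in $a>0$. It tends to $1/6$ at $0$ and to $1/2$ at $\infty$. Hence it is at least some $\kappa_1>0$.

Put $C_1=12/\kappa_1$, $L=C_1\log n$, $\theta=\theta(L)$ and $M=\sum\log(1+\lambda_j/\theta)$. Then $M\ge L$ and $\theta M\ge Q(L)\log2$. Put $r^2=\kappa_1\theta M/2$, so that $r^2\ge\kappa_1Q(L)/3$.

Work in an eigenbasis of $\Sigma$. Draw $4n$ independent points whose coordinates are independent and uniform on $[0,\lambda_j^{1/2}]$. For two of these points,
$$P(\|x-x^*\|\le r)\le e^{r^2/\theta}Ee^{-\|x-x^*\|^2/\theta}\le e^{-\kappa_1M/2}\le n^{-6}.$$
There are fewer than $8n^2$ pairs, so we may fix the points with all mutual distances above $r$. Label them by $(i,z)$, where $1\le i\le2n$ and $z\in\{0,1\}$.

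Let $\pi_{i,z}$ be the law obtained by giving the coordinates of point $(i,z)$ independent random signs, and let $G_{i,z}$ be its support. Then $\pi_{i,z}\in\mathcal P$, and the supports are still at least $r$ apart. Put $f_{i,z}(x)=(r/2-\operatorname{dist}(x,G_{i,z}))_+$. Any combination of these functions with coefficients in $\{0,\pm1\}$ is 1-Lipschitz.

Let $z_1,\dots,z_{2n}$ be independent fair bits, and let the true law be $\mu=(2n)^{-1}\sum_i\pi_{i,z_i}$. Let $B$ be the set of $i$ for which none of $X_1,\dots,X_n$ lies in $G_{i,0}\cup G_{i,1}$. Then $|B|\ge n$. Given all signals and errors, the bits $z_i$, $i\in B$, are still fair. Hence the function $f=\sum_{i\in B}(f_{i,z_i}-f_{i,1-z_i})$ satisfies $E\int f\,d\hat\mu=0$ for any estimator. On the other hand, $\int f\,d\mu=|B|r/(4n)\ge r/4$. Thus $EW(\hat\mu,\mu)\ge r/4$, and $R_n\ge r^2/16$. □

**Theorem 4** *If the error is elliptical or of product type, then $R_n\ge c\,N(C_2\log n)$.*

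Three lemmas are needed. The first finds orthogonal directions in which the signal has room to vary and the noise is strong. It is here that we dispose of the lack of commutativity between $\Sigma$ and $\Gamma$. We write TV for total variation distance.

**Lemma 3** *Let $0<s<N(L)$. There are finitely or countably many orthonormal vectors $e_j$ and weights $w_j>0$ with*
$$\sum w_j=s,\qquad\sum w_je_je_j'\preceq\Sigma,$$
*and with the following property. For each finite set $D$ of indices, the law of $\varepsilon$ is within $e^{-L/2}$ in TV of the law of $\sum_{j\in D}\eta_je_j+\varepsilon^*$. Here the $\eta_j$ and $\varepsilon^*$ are independent, and each $\eta_j$ is a scale mixture of centered normal laws with*
$$\phi_{\eta_j}(w_j^{-1/2})\le\exp\{-Lw_j/(2s)\}. \tag{5}$$

PROOF. Consider first the elliptical case. Put $h=h(L)$. Since $S(h)>0$, we have $h>0$, and so $\psi(1/h)=L$. We claim that there is an operator $P$ with
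$$0\preceq P\preceq\Sigma,\qquad\operatorname{tr}P=s,\qquad\|Pt\|^2\le h^2s\,t'\Gamma t\quad(t\in H_0). \tag{6}$$

Fix $k\ge1$ and let $\Gamma_k=\Gamma+k^{-1}I$. For matrices $J\succeq0$ supported on the first $\min(k,p)$ coordinates, put
$$P(J)=\Sigma^{1/2}(I+\Sigma^{1/2}J\Sigma^{1/2})^{-1}\Sigma^{1/2}\preceq\Sigma .$$
The function $\operatorname{tr}P(J)+h^2s\operatorname{tr}(\Gamma_kJ)$ is continuous and tends to infinity with $\|J\|$. Let $J$ be a minimizer and $P_k=P(J)$. The derivative of $P(\cdot)$ at $J$ in a direction $F$ is $-P_kFP_k$. The directions $F=tt'$ and $F=\pm J$ give
$$\|P_kt\|^2\le h^2s\,t'\Gamma_kt,\qquad y:=\operatorname{tr}(P_kJP_k)=h^2s\operatorname{tr}(\Gamma_kJ), \tag{7}$$
for all $t$ supported on the first $k$ coordinates.

The filter $T=P_kJ$ satisfies $(I-T)\Sigma=P_k$. Hence $b(T)=\operatorname{tr}P_k-y$, and in particular $y\le\operatorname{tr}P_k$. Moreover, $\|T\|_\Gamma$ is the trace norm of the product of $P_kJ^{1/2}$ and $(J^{1/2}\Gamma J^{1/2})^{1/2}$. Bounding it by the product of the Hilbert–Schmidt norms gives $\|T\|_\Gamma^2\le y\operatorname{tr}(\Gamma J)\le y^2/(h^2s)$. Therefore
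$$s<S(h)\le\operatorname{tr}P_k-y+y^2/s .$$
If $\operatorname{tr}P_k\le s$, then $y\le s$ and the right side is at most $s$. So $\operatorname{tr}P_k>s$.

A subsequence of $(P_k)$ converges in the weak operator topology. The diagonal entries are dominated by those of $\Sigma$, so the limit has trace at least $s$. By (7) and weak lower semicontinuity of the norm, the limit satisfies the last condition of (6). Scaling it down proves the claim.

Let $P=\sum w_je_je_j'$ be the spectral decomposition, and put $v=Lh^2$. By Markov's inequality, the event $V<v$ has probability at most
$$e^{v/(2h^2)}e^{-\psi(1/h)}=e^{-L/2}.$$
We may therefore replace $V$ by $\max(V,v)$. By (6), the matrix $\Gamma^*=v\Gamma-(L/s)\sum_{j\in D}w_j^2e_je_j'$ is nonnegative definite. Take $\eta_j$ centered normal with variance $Lw_j^2/s$, and take $\varepsilon^*=Z^*+(V-v)_+^{1/2}Z$, where $Z^*$ is an independent centered normal vector with covariance $\Gamma^*$. Then $\sum_{j\in D}\eta_je_j+\varepsilon^*$ has the law of $\max(V,v)^{1/2}Z$, and (5) holds with equality.

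In the product case take the coordinate vectors and $\eta_j=\varepsilon_j$. Put
$$w_j=\sup\{w\in(0,\Sigma_{jj}]:\psi_j(w^{-1/2})\ge Lw/s\},\qquad\sup\emptyset=0 .$$
Suppose that $\sum w_j<s$, and let $B=\{j:w_j<\Sigma_{jj}\}$. We can choose $h_j^2\in(w_j,\Sigma_{jj}]$, $j\in B$, so that $\sum_{j\in B}h_j^2+\sum_{j\notin B}\Sigma_{jj}<s$. Then $\psi_j(1/h_j)<Lh_j^2/s$, so every finite $A\subset B$ is allowed in Definition 2. Letting $A$ increase to $B$ gives $N(L)<s$, a contradiction.

Thus $\sum w_j\ge s$. Discard the zero weights and scale the others down to have sum $s$. Continuity and monotonicity of $\psi_j$ give (5). □

The second lemma encodes one bit in one coordinate.

**Lemma 4** *There are symmetric laws $\nu_0$ on the even integers and $\nu_1$ on the odd integers, both of variance 12, with the following property. If $G$ is the law of $V^{1/2}Z$, with $Z$ standard normal and $V\ge0$ independent, then*
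$$\mathrm{TV}(\nu_0*G,\nu_1*G)\le C_0Ee^{-V/4}.$$

PROOF. Let $\nu_z$ give mass $2K(m)$ to each integer $m$ of parity $z$. The functions $K(x)$ and $x^2K(x)$ are continuous and $O(x^{-2})$, and their Fourier transforms vanish outside $[-1,1]$. Poisson's summation formula shows that $\nu_z$ has mass 1 and variance 12. It also shows that $\nu_0-\nu_1$ has Fourier transform $2\sum_l\phi_K(t+\pi+2\pi l)$, which is zero on $[-2,2]$.

By convexity of TV it suffices to treat a constant $V=\sigma^2$. By enlarging $C_0$ we may assume $\sigma\ge1$. Fix a smooth function $\zeta$ equal to 0 on $[-1,1]$ and to 1 outside $[-2,2]$. Let $g$ have Fourier transform $\phi_g(t)=\zeta(t)e^{-\sigma^2t^2/2}$. Then $(\nu_0-\nu_1)*G=(\nu_0-\nu_1)*g$. By the Cauchy–Schwarz inequality and Parseval's identity, the distance in question is at most
$$\|g\|_1\le C(\|\phi_g\|_2+\|d\phi_g/dt\|_2)\le C_0e^{-\sigma^2/4}.$$
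The last step uses $\sigma^2t^2/2\ge\sigma^2/4+t^2/8+\sigma^2t^2/8$ for $|t|\ge1$. □

The third lemma spreads one bit over many coordinates with arbitrary weights. It is essential that its constant does not depend on the number of scales among the weights. Write $w(B)=\sum_{j\in B}w_j$ and $\kappa=1/1000$.

**Lemma 5** *Let $w_1,\dots,w_d>0$ have sum 1. There are laws $\pi_0$ and $\pi_1$ on $\{0,1\}^d$ such that*

*(a) their marginals on $B$ coincide whenever $w(B)\le\kappa$;*

*(b) any point in the support of $\pi_0$ and any point in the support of $\pi_1$ differ on a set of weight at least $\kappa$.*

REMARK. In cryptographic terms this is a weighted ramp scheme with one-bit shares; compare Benhamouda, Halevi and Stambler (2023). Step 1 below uses an idea of Knill, Laflamme and Viola (2000). Step 2 is a version of the scheme of Komargodski, Naor and Yogev (2018). We also need the theorem of Tverberg (1966): any family of at least $(q-1)M+1$ points in $R^{M-1}$ can be split into $q$ groups whose convex hulls have a common point.

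PROOF. If some $w_j>8^{-3}$, let $\pi_z$ put the bit $z$ in coordinate $j$ and zeros elsewhere. Otherwise divide the indices into blocks
$$D_g=\{j:8^{-g}<w_j\le8^{1-g}\},\qquad g\ge4.$$
Keep the blocks with $w(D_g)\ge2^{-g}$, and set all other coordinates to zero. The kept blocks have total weight at least $7/8$. Each has size $m_g\ge8^{g-1}2^{-g}\ge2^{g+1}$.

*Step 1: coding within a block.* Let $m=m_g$ and let $q\le2^{m/2}$ be a positive integer. We claim that there are $q$ laws on $\{0,1\}^m$ which have the same marginals on every set of at most $m/25$ coordinates, and whose supports are more than $m/25$ apart in Hamming distance.

Put $M=\sum_{i\le m/25}\binom mi$. The binary entropy of $1/25$ is less than $1/4$, so $M\le2^{m/4}$. A maximal set of points with mutual distances above $m/25$ has at least $2^m/M\ge qM$ elements. Map each element $x$ to
$$\Big(\prod_{j\in B}x_j\Big)_{1\le|B|\le m/25}\in R^{M-1},$$
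and apply Tverberg's theorem. The $q$ convex combinations that represent the common point are laws with disjoint supports in our set. They have equal moments up to order $m/25$, which proves the claim.

*Step 2: sharing among blocks.* Call a set $A$ of kept block numbers *large* if $\sum_{g\in A}w(D_g)\ge1/2$. Given $z\in\{0,1\}$, put $r_\emptyset=0$ and $r_A=z$ for large $A$. Let all the other $r_A$ be independent fair bits. The *share* of block $g$ is
$$\big(r_A+r_{A\setminus\{g\}}\bmod 2:\ \max A=g\big).$$
It has at most $2^{g-1}$ bits.

The shares of a large set $A$ determine $z$, because the entries indexed by the initial segments of $A$ add up to $r_A=z$ modulo 2.

The shares of a set $A_0$ that is not large have a law independent of $z$. To see this, flip $r_A$ for every $A\not\subset A_0$. No large set is contained in $A_0$, so this carries the law of $(r_A)$ for $z=0$ to its law for $z=1$. If $g\in A_0$, then $A\subset A_0$ exactly when $A\setminus\{g\}\subset A_0$. Hence the share of $g$ is unchanged.

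*Step 3: combination.* Since $2^{g-1}\le m_g/2$, we may assign to each possible share of block $g$ its own law from Step 1. To sample from $\pi_z$, generate the shares, and then draw the blocks independently from the assigned laws.

Let $w(B)\le\kappa$, and let $A_0$ be the set of kept $g$ with $|B\cap D_g|>m_g/25$. Weights within a block differ by a factor of at most 8, so $w(B\cap D_g)\ge w(D_g)/200$ for $g\in A_0$. These blocks have total weight at most $200\kappa<1/2$, and so $A_0$ is not large. By Step 1, the conditional law of the coordinates in $B$ depends only on the shares of $A_0$. Step 2 now gives (a).

For (b), shares generated from $z=0$ and from $z=1$ cannot agree on a large set. They therefore differ on blocks of total weight at least $3/8$. By Step 1, the two points differ on a set of weight at least $(3/8)/200>\kappa$. □

PROOF OF THEOREM 4. Put $L_1=C_1\log n$ and $L=C_2\log n$, with $C_2$ to be chosen. We may assume $N(L)>0$. Apply Lemma 3 with $s=N(L)/2$, and let
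$$D=\{j:w_j\ge s/(4L_1)\},\qquad\text{so that }|D|\le4L_1.$$

Suppose first that $w(D)<s/2$. The operator $\sum_{j\notin D}w_je_je_j'\preceq\Sigma$ has trace above $s/2$, and its eigenvalues are below $s/(4L_1)$. By the minimax principle for eigenvalues, $\sum_{j>L_1}\lambda_j\ge s/4$. Lemma 1(a) gives $Q(L_1)\ge s/(4e)$, and Theorem 3 finishes this case.

Suppose now that $w(D)\ge s/2$. Apply Lemma 5 to the weights $w_j/w(D)$, $j\in D$. For $z\in\{0,1\}$, draw $x$ from $\pi_z$. Given $x$, draw independent $\xi_j\sim\nu_{x_j}$. Let $\mu_z$ be the law of
$$X=\tfrac14\sum_{j\in D}w_j^{1/2}\xi_je_j .$$
Then $EXX'=\frac34\sum_{j\in D}w_je_je_j'$, so $\mu_z\in\mathcal P$. Since $\xi_j$ has parity $x_j$, Lemma 5(b) bounds the distance between the two supports and gives
$$W^2(\mu_0,\mu_1)\ge\kappa s/32. \tag{8}$$

Put $O_j=w_j^{1/2}\xi_j/4+\eta_j$, and let $\rho_j$ be the TV distance between its laws given $x_j=0$ and given $x_j=1$. Let $V_j$ be the random variance of $\eta_j$. By Lemma 4 and (5),
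$$\rho_j\le C_0Ee^{-4V_j/w_j}\le C_0\phi_{\eta_j}(w_j^{-1/2})\le C_0e^{-Lw_j/(2s)}.$$

The two conditional laws can be written as $(1-\rho_j)G_j+\rho_jG_{j,x_j}$, with a common law $G_j$. Hence $(O_j)_{j\in D}$ can be generated as follows. Form a random set $B$, independent of $x$, by including each $j$ independently with probability $\rho_j$. Draw $O_j$ from $G_{j,x_j}$ if $j\in B$, and from $G_j$ otherwise.

By Lemma 5(a), given any $B$ with $w(B)\le\kappa s/2$, the result has the same law for $z=0$ and $z=1$. The TV distance between the two laws of $(O_j)_{j\in D}$ is therefore at most
$$\sum_{B:\,w(B)>\kappa s/2}\ \prod_{j\in B}\rho_j\le(1+C_0)^{4L_1}e^{-\kappa L/4}.$$
Adding $\varepsilon^*$ to $\sum O_je_j$ cannot increase this distance. By Lemma 3, the laws of $Y$ under $\mu_0$ and $\mu_1$ are within
$$(1+C_0)^{4L_1}e^{-\kappa L/4}+2e^{-L/2}$$
in TV. This is at most $n^{-2}$ when $C_2$ is a sufficiently large absolute constant.

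The laws of the whole sample are then within $1/n\le1/2$, so the two error probabilities of any test add up to at least $1/2$. Under one of the hypotheses, any estimator thus has $W(\hat\mu,\mu_z)\ge W(\mu_0,\mu_1)/2$ with probability at least $1/4$. By (8), $R_n\ge\kappa s/512$. □

## 5 Effect of dimension on the optimal convergence rate

**Theorem 5** *There are absolute constants $c,C>0$ such that*
$$c\,\Delta(C\log n)\le R_n\le C\,\Delta(c\log n)$$
*for all $n\ge2$, all $1\le p\le\infty$, all $\Sigma$, and all errors that are elliptical or of product type. For normal errors with $\Gamma\succeq\Sigma$, relation (2) holds with absolute constants.*

PROOF. Combine Theorems 2, 3 and 4, using that $Q$ and $N$ are nonincreasing. For (2), use $h(L)=(2L)^{-1/2}$, Lemma 1(c), and $S(ah)\le a^2S(h)$ for $a\ge1$. □

In finite dimension the theorem identifies the factor that the rate $1/\log n$ conceals.

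**Corollary 1** *Let $p<\infty$, let $\Sigma$ be invertible, and let the error be normal. Then*
$$c(\operatorname{tr}\Gamma^{1/2})^2\le\liminf_nR_n\log n\le\limsup_nR_n\log n\le C(\operatorname{tr}\Gamma^{1/2})^2 .$$

PROOF. Here $Q(L)$ decays exponentially. The filter $T=I$ gives $S(h)\le h^2(\operatorname{tr}\Gamma^{1/2})^2$. Nearly optimal filters therefore have $b(T)\to0$, and hence $T\to I$, as $h\to0$. By continuity of $\|T\|_\Gamma$, we get $h^{-2}S(h)\to(\operatorname{tr}\Gamma^{1/2})^2$. □

For stable errors of index $\beta\in(0,2]$, the squared risk in a fixed finite dimension is of order $(\log n)^{-2/\beta}$. We can now say exactly when this remains true in infinite dimension. From here on, constants implied by $\asymp$ may depend on the model.

**Corollary 2** *Let $p=\infty$ and $\Sigma=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ with all $\lambda_j>0$. Let $\sigma_j\ge0$, not all zero, and consider the two cases*

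*(i) $\phi_\varepsilon(t)=\exp\{-(\sum\sigma_j^2t_j^2)^{\beta/2}\}$, with $\gamma=1$;*

*(ii) $\phi_\varepsilon(t)=\exp\{-\sum|\sigma_jt_j|^\beta\}$, with $\gamma=2\beta/(\beta+2)$.*

*In either case, $R_n\asymp(\log n)^{-2/\beta}$ if and only if*
$$\sum_j\sigma_j^\gamma<\infty\qquad\text{and}\qquad\lambda_j=O(j^{-1-2/\beta}).$$
*For normal errors the conditions are $\operatorname{tr}\Gamma^{1/2}<\infty$ and $\lambda_j=O(j^{-2})$.*

PROOF. We first show that, for $a>0$,
$$Q(L)=O(L^{-a})\quad\text{if and only if}\quad\lambda_j=O(j^{-1-a}). \tag{9}$$
One direction follows from $j\lambda_{2j}\le eQ(j)$. Conversely, let $\lambda_j\le Mj^{-1-a}$ and $k=\lfloor L/(1+a)\rfloor\ge1$. The weights $w_j=\min(\lambda_j,Mk^{-1-a})$ are allowed in Lemma 1(a), because $\sum_{j\le k}\log(k/j)\le k$. Their sum is $O(k^{-a})$.

Next,
$$N(L)\asymp\inf_{A\text{ finite}}\Big\{\sum_{j\notin A}\lambda_j+L^{-2/\beta}\Big(\sum_{j\in A}\sigma_j^\gamma\Big)^{2/\gamma}\Big\}. \tag{10}$$
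In case (i) this is Lemma 1(b). In case (ii) it follows from Hölder's inequality, the best $h_j^2$ being proportional to $\sigma_j^\gamma$. Since every $\lambda_j$ is positive, $L^{2/\beta}$ times the right side of (10) increases to $(\sum_j\sigma_j^\gamma)^{2/\gamma}\in(0,\infty]$. Theorem 5 and (9) complete the proof. □

In the last two examples $p=\infty$ and $\Sigma=\operatorname{diag}(\lambda_j)$ with $\lambda_j\asymp j^{-1-2\alpha}$, $\alpha>0$. This describes random curves of smoothness $\alpha$. By (9) and Lemma 1(a), $Q(L)\asymp L^{-2\alpha}$.

EXAMPLE 4. (Brownian noise) Use the Karhunen–Loève basis of Brownian motion in $L^2[0,1]$, so that $\sigma_j=1/(\pi(j-\frac12))$. Taking $A=\{j\le L^{1/(2\alpha)}\}$ in Lemma 1(b) gives $N(L)=O((\log L)^2/L)$. Conversely, a set $A$ with value below $L^{-1/2}$ contains every $j$ with $\lambda_j\ge L^{-1/2}$. Its sum $\sum_{j\in A}\sigma_j$ is then at least of order $\log L$. Hence
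$$R_n\asymp(\log n)^{-2\alpha}+\frac{(\log\log n)^2}{\log n}.$$
The noise has finite total variance, and yet the one-dimensional rate is missed for every $\alpha$.

EXAMPLE 5. (Equal noise in all coordinates) Write $\ell=\log n$. The exact order of $R_n$ is as follows.

| Growth of $\psi(u)$ | Elliptical, $\Gamma=I$ | I.i.d. coordinates |
|---|---|---|
| $u^\beta$ (Class A) | $\ell^{-2\alpha/\max(1,\,\beta+\alpha\beta)}$ | $\ell^{-4\alpha/(2+\beta+2\alpha\beta)}$ |
| $(\log u)^\beta$ (Class B) | $\ell^{-2\alpha}$ | $\ell^{-2\alpha}(\log\ell)^{2\alpha\beta}$ |
| $\log u$ (Class C) | $\ell^{-2\alpha}$ | $\ell^{-2\alpha}(\log\ell)^{2\alpha}$ |

For the elliptical column, Lemma 1(b) gives $S(h)\asymp\min_{k\ge1}(k^{-2\alpha}+k^2h^2)\asymp h^{2\alpha/(\alpha+1)}$ as $h\to0$.

For independent coordinates, $N(L)\to0$, so only small $h_j$ matter. In Class A, (10) then gives $N(L)\asymp\min_{k\ge1}(k^{-2\alpha}+k^{1+2/\beta}L^{-2/\beta})$. In the other two rows, read $\beta=1$ for Class C and put $k_0=L/(\log L)^\beta$. The first $k$ coordinates with $h_j^2=k^{-1-2\alpha}$ are allowed in Definition 2 when $k$ is a small multiple of $k_0$. Conversely, a choice with value below $L^{-\alpha}$ has all $h_j\le L^{-\alpha/2}$, which forces $|A|=O(k_0)$. So $N(L)\asymp k_0^{-2\alpha}$.

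In particular, Gaussian white noise gives $R_n\asymp(\log n)^{-\alpha/(\alpha+1)}$. Elliptical errors of Class A with $\beta\le1/(1+\alpha)$ leave the noise-free rate unchanged, although in any fixed finite dimension they turn a polynomial rate into a logarithmic one.

REMARK. Theorem 5 determines $R_n$ up to a constant factor whenever $\Delta(2L)\asymp\Delta(L)$, as in Examples 4 and 5. For Classes B and C in a fixed finite dimension this fails, and the theorem gives only the order of $\log R_n$. The estimator uses $\Sigma$, and we make no claim about its computational cost. Errors outside Definitions 1 and 2 are covered by Theorems 1 and 3, but for them a matching pair of bounds remains open.
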